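# Pure Dynamic Programming for Stochastic Network Design in Bidirected Trees Needs $\epsilon^{-7/2+o(1)}$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast dynamic programming can approximate stochastic network design in bidirected trees with factored rewards. The rounded dynamic program of Wu, Sheldon and Zilberstein takes time $O(n^8/\epsilon^6)$. It is *pure*: it processes the action costs by a sequence of minima and additions that does not depend on those costs. Our main result is that every pure dynamic program with the same guarantee needs $\epsilon^{-7/2}/\mathrm{polylog}(1/\epsilon)$ additions, already on trees with $O(\log(1/\epsilon))$ vertices. No complexity assumption is used. For a bounded number of actions per edge, we match the exponent $7/2$ when each action either makes its edge fully passable or leaves a loss bounded away from zero, as in our hard instances. If such a network is also symmetric, the optimal exponent is $5/2$. Without the condition on losses we obtain exponent $4$.

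## 1 Introduction

Dams and culverts divide a river into regions between which fish pass only with some probability. A planner with a limited budget must choose which barriers to repair in order to maximize the expected connectivity of the habitat. Wu, Sheldon and Zilberstein [1] modeled this task as *stochastic network design in a bidirected tree*. Extending their work on directed trees [2], they gave a fully polynomial-time approximation scheme (FPTAS) by *rounded dynamic programming* (RDP). A robust version of the directed problem was later treated by the same method [3].

RDP rounds three numbers per subtree and combines every rounded triple of one child with every rounded triple of the other. This accounts for the factor $\epsilon^{-6}$ in its running time. We know of no published improvement of this exponent and of no lower bound on it. It is natural to ask how much can be gained from better rounding, different subproblems, or a recursion that does not follow the tree at all.

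All of these changes stay within *pure dynamic programming*, that is, computation by $(\min,+)$ circuits. Lower bounds in this model go back to Jerrum and Snir [4]; see Jukna [5] for a survey. Jukna and Seiwert [6] bound the approximation factors that small circuits can achieve. Korhonen [7] and Kluk and Nederlof [8] relate circuit size to graph width, and Jukna [9] bounds the number of subproblems needed to approximate Knapsack in the narrower incremental model. Our question concerns the exact exponent of an FPTAS, on a graph of treewidth one, where the difficulty comes from a nonlinear objective.

Our main contribution is an unconditional lower bound of $\epsilon^{-7/2}/\mathrm{polylog}(1/\epsilon)$ for all pure dynamic programs. We match it on *separated* networks, in which no action leaves an edge almost, but not quite, fully passable (Assumption 2). The table shows the exponent of $1/\epsilon$ for pure dynamic programs, with a bounded number of actions per edge and an arbitrary polynomial factor in $n$.

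| Networks | RDP [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| separated | 6 | **7/2** | **7/2** |
| separated and symmetric | 6 | **5/2** | **5/2** |
| all | 6 | 4 | 7/2 |

The exponent has a geometric explanation. An addition divides a policy into three parts: the two summands and the remainder. Distributing the reward among these parts costs a factor $\epsilon^{-2}$. The parts also interact through a quadratic form in their incoming and outgoing accessibilities. This form has three positive eigenvalues, and each costs a further factor $\epsilon^{-1/2}$. On symmetric networks it has only one.

We borrow several tools. Exchanging parts of solutions at a gate is the standard rectangle method [4–6]. Bounding a set that satisfies exchange inequalities by the signature of a quadratic form is an idea of Pass [10] from multi-marginal optimal transport; see also [11]. Lemma 6 adapts the classical pathwidth argument for ternary trees (see [12]). Our algorithm uses grids of spacing about $\sqrt\epsilon$, as in the approximation of convex bodies [13].

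Section 2 defines the problem and the model. Section 3 gives the upper bounds. Section 4 constructs the hard instances, and Section 5 proves the lower bound.

## 2 Problem Definition

A *network* is a bidirected tree on $n$ vertices with habitat values $h_v\ge0$, not all zero. Each edge $e=\{u,v\}$ has a set of actions. Action $a$ has cost $c_{e,a}\ge 0$ and sets the passabilities to $p_{uv|a}$ and $p_{vu|a}$. One action is a free noop, and the others are repairs, which raise the passabilities. A policy $\pi$ chooses an action for every edge, at total cost $c(\pi)$. Its reward is
$$z(\pi)=\sum_{s,t}h_sh_t\,p_{s\rightsquigarrow t|\pi},$$
where $p_{s\rightsquigarrow t|\pi}$ is the product of the passabilities on the path from $s$ to $t$. As in [1], pairs with $s=t$ are included. The goal is to maximize $z(\pi)$ subject to $c(\pi)\le b$. A network is *symmetric* if $p_{uv|a}=p_{vu|a}$ for every action.

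**Pure Dynamic Programs** Fix a network and regard the repair costs as variables. A *pure dynamic program* is a circuit whose inputs are these variables and constants in $[0,\infty]$, and whose gates compute the minimum or the sum of two values. Its size is the number of gates. Let
$$C(Z)=\min\{c(\pi): z(\pi)\ge Z\}$$
be the least cost of reaching a target $Z$. A circuit $\Phi$ is an *$(\epsilon,Z)$-program* if
$$C((1-\epsilon)Z)\le\Phi(c)\le C(Z)\qquad\text{for all }c\ge0. \tag{1}$$
The circuit may depend arbitrarily on the network, on $\epsilon$ and on $Z$.

RDP yields such a program for every $Z$. Its rounded triples do not depend on the costs, and the cost stored with a triple is a minimum of sums. Its rounded reward satisfies $(1-\epsilon)z\le\hat z\le z$ [1, Lemma 2]. Hence the minimum over root triples with $\hat z\ge(1-\epsilon)Z$ satisfies (1).

Our upper bounds use the first assumption below, which is also made in [1]. The two tight ones use the second as well.

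**Assumption 1.** *The number of actions per edge is bounded by a constant.*

**Assumption 2 ($\gamma$-separation).** *For a given $\gamma\in(0,1]$, the passabilities $p,q$ of every action, including the noop, satisfy $pq=1$ or $pq\le1-\gamma$.*

For example, passabilities recorded to two decimal places are $0.01$-separated.

## 3 Dynamic Programming Algorithm

**Theorem 1.** *Under Assumption 1, for every $\epsilon\in(0,1)$ and every $Z$ there is an $(\epsilon,Z)$-program of size*

- *(A) $\mathrm{poly}(n)\,\epsilon^{-4}$ for every network;*
- *(B) $\mathrm{poly}(n/\gamma)\,\epsilon^{-7/2}$ for every $\gamma$-separated network;*
- *(C) $\mathrm{poly}(n/\gamma)\,\epsilon^{-5/2}$ for every symmetric $\gamma$-separated network.*

*A $(1-\epsilon)$-optimal policy within a given budget can be found with the same bounds on the number of arithmetic operations.*

In this section, "poly" denotes a polynomial in $n$ in case A and in $n/\gamma$ in cases B and C. Scale the habitats so that $\sum_vh_v=1$. Every policy then has $z(\pi)\ge\sum_vh_v^2\ge1/n$. Put $\delta=\epsilon/(6n^2)$.

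**Building the Tree from Pieces** Root the tree. A *piece* $P$ is a connected subtree with top vertex $u$, in which the habitat of every vertex, except possibly $u$, is counted. Let $|P|$ be the number of counted vertices. For a subpolicy on $P$, define as in [1]
$$\nu=\sum_t p_{u\rightsquigarrow t}h_t,\qquad \mu=\sum_t p_{t\rightsquigarrow u}h_t,$$
where $t$ ranges over the counted vertices. Let $z$ be the reward among these vertices. We work with $s=(\nu,\mu)\in[0,1]^2$ and $w=z-\nu\mu\in[-1,1]$. Pieces arise in three ways.

- A *single vertex* $u$ has $s=(h_u,h_u)$ and $w=0$.
- A *lift* adds the edge from a complete rooted subtree to its parent, which is not counted. An action with passabilities $p$ away from the root and $q$ toward it maps $(\nu,\mu,w)$ to $(p\nu,\ q\mu,\ w+(1-pq)\nu\mu)$.
- A *glue* joins two pieces that share only their top vertex, which is counted in at most one of them. Here $z=z_1+z_2+\mu_1\nu_2+\mu_2\nu_1$, so $s=s_1+s_2$ and $w=w_1+w_2$.

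We finish with a lift over a dummy edge with $p=q=0$. The final piece then has $w=z(\pi)$. Fewer than $3n$ pieces are used.

**Keys and Rules** Each piece will have a finite set of *keys*, which are polynomials $f(s)$. The *score* of a subpolicy under $f$ is $w+f(s)$. The final piece has the single key $0$.

A *rule* for a key $f$ of $P$ specifies a key for each piece from which $P$ is directly built, an offset $r\in\delta\mathbb Z$, and, for a lift, an action. Its *slack* on a subpolicy is the score under $f$, minus the scores of the constituents, minus $r$. A rule for a lift applies only to subpolicies that use its action. A system of rules is *adequate* if all slacks are nonnegative and, for every key and subpolicy of a lift or glue, some applicable rule has slack at most $2\delta$.

**Lemma 1.** *Suppose that $|f|\le B$ on $[0,1]^2$ for all keys, where $B\ge1$. An adequate system with $N_1$ lift rules and $N_2$ glue rules gives an $(\epsilon,Z)$-program of size $O(N_1B/\delta+N_2B^2/\delta^2)$.*

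*Proof.* We compute entries $T_P[f,\ell]$ for $\ell\in\delta\mathbb Z$ with $|\ell|\le B+2$, and treat all other entries as $\infty$. For a single vertex, the entry is $0$ if the score is at least $\ell$, and $\infty$ otherwise. For lifts and glues respectively, we minimize over the rules for $f$:
$$T_P[f,\ell]=\min_{(g,r,a)}\big(c_{e,a}+T_Q[g,\ell-r]\big),$$
$$T_P[f,\ell]=\min_{(g_1,g_2,r)}\ \min_{\ell_1+\ell_2+r=\ell}\big(T_{Q_1}[g_1,\ell_1]+T_{Q_2}[g_2,\ell_2]\big).$$
The size is as claimed.

Since slacks are nonnegative, every finite entry is, by induction, the cost of a subpolicy with score at least $\ell$. Conversely, suppose the construction of $P$ involves $j$ pieces in all. By induction, for every key $f$ and subpolicy $\pi$ there is an $\ell\in[\text{score}-2j\delta,\ \text{score}]$ with $T_P[f,\ell]\le c(\pi)$. This $\ell$ is in range because $2j\delta\le\epsilon/n$.

Output the minimum of the final entries with $\ell\ge Z-\epsilon/n$. It is at most $C(Z)$. If finite, it is the cost of a policy with reward at least $\max(Z-\epsilon/n,\ 1/n)\ge(1-\epsilon)Z$. $\square$

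**Choosing the Keys** Let $D_P$ be the number of operations on the way from $P$ to the final piece. Let $R_P\le n^2$ be $n$ times the number of lifts among them. The keys of $P$ are
$$f(s)=-\frac{E(s)}{|P|}+\lambda\cdot s,\qquad E\in\mathcal E_P,\quad\lambda\in\sigma\mathbb Z^2,\quad\|\lambda\|_\infty\le\Lambda D_P .$$
The sets $\mathcal E_P$ of quadratic forms are as follows.

- (A) $\mathcal E_P=\{R_P(\nu^2+\mu^2)\}$.
- (B) $\mathcal E_P=\{(\alpha\nu-\beta\mu)^2:\ \alpha,\beta\in[0,R_P]\cap\frac1G\mathbb Z\}$.
- (C) $\mathcal E_P=\{0\}$. Here $\nu=\mu$ always, and we treat $s=\nu$ and $\lambda$ as scalars.

The integer $G=\mathrm{poly}$ is fixed in the next proof, with $G=1$ in cases A and C. We then take $\Lambda$ to be a large constant times $n^6$, and $\sigma=\sqrt\delta/\mathrm{poly}$ sufficiently small. Thus $B=\mathrm{poly}$.

**Lemma 2.** *Let $P$ be the lift of $Q$, let $k=|P|=|Q|$, and let $E\in\mathcal E_P$. Consider an action with passabilities $p,q$, where $pq\le1-\gamma$ in cases B and C. There is $E'\in\mathcal E_Q$ such that, for all real $s$,*
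$$E'(s)-E(p\nu,q\mu)+k(1-pq)\nu\mu\ \ge\ \kappa\|s\|^2,\qquad\text{where }\kappa=1/\mathrm{poly}. \tag{2}$$

*Proof.* In case A, the first two terms sum to at least $n\|s\|^2$, and the third is at least $-n\|s\|^2/2$. In case C, the left side is at least $\gamma\nu^2$.

In case B, let $E=(\alpha\nu-\beta\mu)^2$ and $R=R_Q=R_P+n$. For $t\in[0,1]$ put
$$\alpha_t=\alpha p+t(R-\alpha p),\qquad \beta_t=\beta q+t(R-\beta q).$$
The product $\alpha_t\beta_t$ grows from $\alpha\beta pq$ to $R^2\ge\alpha\beta pq+n$, with derivative at most $2R^2$. It therefore equals $\alpha\beta pq+k(1-pq)/2$ at some $t\ge\gamma/(4n^4)$.

For $E'=(\alpha_t\nu-\beta_t\mu)^2$, the coefficient of $\nu\mu$ on the left of (2) vanishes. The other two coefficients are $\alpha_t^2-\alpha^2p^2\ge t^2$ and $\beta_t^2-\beta^2q^2\ge t^2$. Rounding $\alpha_t$ and $\beta_t$ down to multiples of $1/G$ changes each coefficient by $O(n^2/G)$. So a large enough $G=\mathrm{poly}$ gives (2) with $\kappa=\gamma^2/(32n^8)$. $\square$

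*Proof of Theorem 1.* We construct an adequate system. Fix a key $f$ of $P$, with form $E$ and slope $\lambda$.

*Lifts.* If $pq=1$ in case B or C, use the rule with $g=f$ and $r=0$, which has slack zero. Otherwise take $E'$ from Lemma 2. For every key $g$ of $Q$ with form $E'$, put
$$F_g(s)=f(p\nu,q\mu)+(1-pq)\nu\mu-g(s).$$
The quadratic part of $F_g$ is at least $(\kappa/n)\|s\|^2$. Create a rule whose offset is $\min F_g$ rounded down to $\delta\mathbb Z$. Its slack $F_g(s)-r$ is nonnegative.

Given a subpolicy of $Q$ with vector $s_0$, choose the slope of $g$ so that $\|\nabla F_g(s_0)\|_\infty\le\sigma$. This slope has norm at most $\|\lambda\|_\infty+O(n^4)$, so $g$ is a key of $Q$. The slack is then at most $\delta+n\sigma^2/(2\kappa)\le2\delta$.

*Glues.* In case C, use $g_1=g_2=f$ and $r=0$. Otherwise let the constituents have sizes $k_1,k_2$, and put $k=k_1+k_2$ and $\xi=k_2s_1-k_1s_2$. Then
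$$\frac{E(s_1)}{k_1}+\frac{E(s_2)}{k_2}-\frac{E(s_1+s_2)}{k}=\frac{E(\xi)}{k_1k_2k}=\omega\|H\xi\|^2 .$$
In case A, $H$ is the $2\times2$ identity and $\omega=R_P/(k_1k_2k)$. In case B, $H$ is the single row $(\alpha,-\beta)$ and $\omega=1/(k_1k_2k)$. In both cases $\omega\ge n^{-3}$ and $\|2\omega H\xi\|_\infty\le4n^3$.

Let $x$ range over vectors with one coordinate per row of $H$, with entries in $G\sigma\mathbb Z\cap[-5n^3,5n^3]$. For each $x$, create a rule whose two keys have form $E$ and slopes $\lambda+k_2H^{\top}x$ and $\lambda-k_1H^{\top}x$. These slopes lie in $\sigma\mathbb Z^2$ and differ from $\lambda$ by $O(n^6)$, so they are allowed. The offset is $-\|x\|^2/(4\omega)$ rounded down to $\delta\mathbb Z$. Before this rounding, the slack is
$$\omega\|H\xi\|^2-x\cdot H\xi+\frac{\|x\|^2}{4\omega}=\frac{\|x-2\omega H\xi\|^2}{4\omega}.$$
This is nonnegative, and for the best $x$ it is at most $n^3G^2\sigma^2\le\delta$.

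*Counting.* Up to poly factors, we obtain the following.

| Case | Keys | Lift rules | Glue rules | Size by Lemma 1 |
|---|---|---|---|---|
| A | $\delta^{-1}$ | $\delta^{-2}$ | $\delta^{-2}$ | $\delta^{-4}$ |
| B | $\delta^{-1}$ | $\delta^{-2}$ | $\delta^{-3/2}$ | $\delta^{-7/2}$ |
| C | $\delta^{-1/2}$ | $\delta^{-1}$ | $\delta^{-1/2}$ | $\delta^{-5/2}$ |

Each rule can be computed with poly operations, since $E'$ can be found by trying every member of $\mathcal E_Q$. Given a budget $b$, take the largest $\ell$ whose final entry is at most $b$ and trace back its policy. Its reward is at least $OPT-\epsilon/n\ge(1-\epsilon)OPT$. $\square$

## 4 Hard Instances

We treat both lower bounds together. Let $d=2$ for general networks and $d=1$ for symmetric ones. From now on $\epsilon$ is sufficiently small, $\tilde O$ hides powers of $\log(1/\epsilon)$, and all parameters are defined afresh.

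**The Tree** The *backbone* is a complete ternary tree of depth $7$. Its vertices have habitat $1$, and its edges have passability $\rho=2/3$ in both directions. Its leaves are called *sites*. For sites $x,x'$, let $K_{xx'}=\rho^{\mathrm{dist}(x,x')}$.

Let $m=\lceil C_0\log_2(1/\epsilon)\rceil$ for a large constant $C_0$. Each site carries $12m$ *items*, and item $i$ at site $x$ is a pendant path $x-u_i-v_i$. There are $N=12\cdot3^7m$ items, so $n=O(\log(1/\epsilon))$. A *block* is a set of $m$ items at one site.

Put $\theta=1/(40N^2)$. By Bertrand's postulate there is a prime $M$ with
$$\delta:=\theta/M\in[\epsilon n^2,\ 2\epsilon n^2].$$
We have $M\le1/\epsilon$ and $1/M=\tilde O(\delta)$.

**The Items** A program can divide the items of a site in any way. We therefore need every block to generate a well-spread set of values.

**Lemma 3.** *There are integers $\alpha_i,\beta_i,y_i\in(M,2M]$, with $\alpha_i=\beta_i$ if $d=1$, such that the following holds. For every block and a uniformly random subset $S$ of it, $\sum_{i\in S}(\alpha_i,\beta_i,y_i)$ takes each value with probability at most $2M^{-d-1}$.*

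*Proof.* Use the same $12m$ triples at every site. Let $t_i\in\mathbb Z^{d+1}$ list the free coordinates of triple $i$, and choose these coordinates independently and uniformly. By Fourier inversion modulo $M$, the probability in question for a block $I$ is at most
$$M^{-d-1}\sum_{\xi\in\mathbb Z_M^{d+1}}\Pi_{I,\xi},\qquad\text{where }\ \Pi_{I,\xi}=\prod_{i\in I}|\cos(\pi\,\xi\cdot t_i/M)| .$$
It suffices to ensure that $\Pi_{I,\xi}\le M^{-3}$ for all $I$ and all $\xi\ne0$.

Fix a constant $k$ with $\binom{2k}{k}4^{-k}\le2^{-13}$. For $\xi\neq0$, the residues $\xi\cdot t_i$ are independent and uniform. Since $M>k$, the $2k$-th moment of each cosine is $\binom{2k}{k}4^{-k}$. Markov's inequality gives $\Pr[\Pi_{I,\xi}>M^{-3}]\le M^{6k}2^{-13m}$. There are at most $2^{12m}M^3$ pairs $(I,\xi)$ at a site, so a union bound succeeds when $C_0>6k+3$. $\square$

The edge $\{x,u_i\}$ has passability $1/2$ in both directions. The edge $\{u_i,v_i\}$ is impassable unless repaired. Its single repair action has cost $c_i$ and sets $p_{u_iv_i}=2\delta\alpha_i$ and $p_{v_iu_i}=2\delta\beta_i$, both at most $4\theta$. There are no other repairs. Finally,
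$$h_{v_i}=1,\qquad h_{u_i}=\frac{2(y_i+\delta\alpha_i\beta_i)}{3(\alpha_i+\beta_i)}\in[1/6,\,1].$$

**The Reward** Identify a policy with its set $S$ of repaired items. Let $(\nu_x,\mu_x)$ be the sum of $\delta(\alpha_i,\beta_i)$ over the items of $S$ at $x$. Let $\eta_x=\sum_th_tp_{x\rightsquigarrow t}$, where $t$ ranges over all vertices other than the $v_i$. Then
$$z(S)=z(\emptyset)+\sum_x\eta_x(\nu_x+\mu_x)+\delta\sum_{i\in S}y_i+\sum_{x,x'}K_{xx'}\,\mu_x\nu_{x'} . \tag{3}$$
To see this, take $i\in S$ at site $x$. The pairs that consist of $v_i$ and a vertex other than the $v_j$ contribute
$$\delta(\alpha_i+\beta_i)\big(\eta_x+\tfrac32h_{u_i}\big)=\delta(\alpha_i+\beta_i)\eta_x+\delta y_i+\delta^2\alpha_i\beta_i .$$
For another item $j\in S$ at site $x'$, the ordered pair $(v_i,v_j)$ contributes $\delta^2K_{xx'}\beta_i\alpha_j$. Summing gives (3).

The last sum in (3) is at most $(2\theta N)^2=\theta/10$. We record the consequence.

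> $(*)$ The reward is the sum of a constant, an additive function in which every item weighs at least $\theta$, and a nondecreasing function with values in $[0,\theta/10]$.

**The Target** Call $S$ *critical* if $Z\le z(S)<Z+\delta$ and $S$ has at least $3m$ items at every site. By Chernoff's bound, a uniformly random $S$ has the second property with probability at least $1/2$. Since $0\le z\le n^2$, we can fix $Z\in[0,n^2]$ so that
$$\Pr[S\text{ is critical}]\ge\delta/(4n^2). \tag{4}$$
Call $S$ *acceptable* if $z(S)\ge Z-\delta$. As $\epsilon Z\le\delta$, every set with reward at least $(1-\epsilon)Z$ is acceptable.

## 5 Theoretical Analysis

We can now prove the main result.

**Theorem 2.** *For every sufficiently small $\epsilon>0$ there are a network and a target $Z$ for which every $(\epsilon,Z)$-program has at least $\epsilon^{-7/2}/\log^{O(1)}(1/\epsilon)$ addition gates. The network has $O(\log(1/\epsilon))$ vertices, habitats in $[1/6,1]$, at most one repair action per edge, and all passabilities at most $2/3$. The same holds for a symmetric network with $5/2$ in place of $7/2$.*

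Fix an $(\epsilon,Z)$-program $\Phi$ for the network and target of Section 4. We will assign every critical set to an addition gate and show that each gate receives few sets.

**Derivations** A *derivation* is obtained by unfolding $\Phi$ into a tree from its output, keeping both inputs of each addition and one input of each minimum. Its value is the sum of its leaves, and $\Phi(c)$ is the least value of a derivation. Its *support* is the set of items whose costs occur in it. It is *clean* if all its constants are zero.

**Lemma 4.** *The support of every clean derivation is acceptable. Every critical set $S$ is the support of a clean derivation in which no variable occurs twice.*

*Proof.* Given a clean derivation, set the costs to $0$ on its support and to $1$ elsewhere. Then $\Phi(c)=0$. By (1), the support has an acceptable subset, so it is acceptable by monotonicity.

For the second claim, set the costs to $t>0$ on $S$ and to $1$ elsewhere, where $Nt$ is smaller than $1$ and than every positive constant of $\Phi$. By (1), some derivation has value at most $t|S|$. It is clean, uses only items of $S$, and has at most $|S|$ occurrences of variables. By $(*)$, a proper subset of $S$ has reward below $Z+\delta-\theta<Z-\delta$. So the support is $S$, and each of its variables occurs once. $\square$

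Fix such a derivation for each critical $S$. Delete its variable-free subtrees and contract the nodes with one child. This leaves a binary tree with leaf set $S$. Each internal node is a copy of an addition gate and defines a *split* $S=S^1\sqcup S^2\sqcup S^3$ into the items below the first input, those below the second, and the rest.

**Lemma 5.** *Let $\mathcal F$ be a family of critical sets, each with a chosen split at the same gate. There are pairwise disjoint sets $A^1,A^2,A^3$ with $S^j=S\cap A^j$ for all $S\in\mathcal F$. Moreover, $(S\setminus A^j)\cup(T\cap A^j)$ is acceptable for all $S,T\in\mathcal F$ and all $j$.*

*Proof.* Exchange the subderivations of $S$ and $T$ at input $j$ of the gate or, if $j=3$, at the gate itself. This gives clean derivations with supports
$$X=(S\setminus S^j)\cup T^j,\qquad X'=(T\setminus T^j)\cup S^j .$$
Both sets are acceptable by Lemma 4. Suppose that $T^j$ meets $S\setminus S^j$. Then some item occurs fewer times in $X,X'$ than in $S,T$, and none occurs more often. By $(*)$,
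$$z(X)+z(X')\le z(S)+z(T)-\theta+\theta/5<2Z-2\delta,$$
a contradiction. Hence the sets $A^j=\bigcup_{S\in\mathcal F}S^j$ are disjoint, and both claims follow. $\square$

**Finding a Rich Split** Call a split of $S$ *rich* if it has one of two types.

- *Type I.* Each of $S^1,S^2,S^3$ contains a block.
- *Type II.* For some $j$, the part $S^j$ contains blocks at sites $x_1,\dots,x_7$, the set $S\setminus S^j$ contains blocks at sites $x'_1,\dots,x'_7$, and the matrix $(K_{x_ix'_l})_{i,l}$ is nonsingular.

A derivation without Type I splits handles the sites essentially one after another. The next lemma shows that this forces Type II.

**Lemma 6.** *Every linear order of the sites can be cut so that there are sites $x_1,\dots,x_7$ before the cut and $x_1',\dots,x_7'$ after it with $(K_{x_ix'_l})$ nonsingular.*

*Proof.* We first show that every order of the leaves of a complete ternary tree of depth $r\ge 1$ has a cut with $r$ vertex-disjoint paths, each joining a leaf before the cut to a leaf after it. This is clear for $r=1$. For $r>1$, take such a cut for each of the three subtrees of the root. Number the subtrees so that these cuts have positions $\tau_1\le\tau_2\le\tau_3$ in the whole order. The first subtree has a leaf before $\tau_2$, and the third has a leaf after $\tau_2$. The path between these leaves avoids the second subtree, which supplies $r-1$ more paths across $\tau_2$.

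For $r=7$, let the $i$-th path join $x_i$ to $x'_i$. The determinant is a signed sum, over the matchings of the $x_i$ with the $x'_l$, of $\rho$ raised to the total length of the matching. Deleting an edge of one of the seven paths leaves unequal numbers of $x_i$ and $x'_l$ on each side. So every matching uses all edges of these paths. Every matching other than the identity also uses a further edge, because the paths are vertex-disjoint.

The determinant is thus an integer polynomial in $\rho$ whose lowest nonzero coefficient is $1$. By the rational root theorem, $2/3$ is not a root. $\square$

**Lemma 7.** *Every critical set has a rich split.*

*Proof.* Suppose $S$ has no split of Type I. Call a set *thin* if it contains no block, and identify each node of the binary tree with its set of leaves.

Take a lowest node $U$ such that $S\setminus U$ is thin; the root has this property. Since $S$ has at least $3m$ items per site, $U$ is not a leaf. Let $U'$ and $U''$ be its children. Neither $S\setminus U'$ nor $S\setminus U''$ is thin. Hence every internal node at or below $U'$ or $U''$ has a thin child, since its split is not of Type I. Descend from each of $U'$ and $U''$ to a leaf, discarding a thin child at every step.

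Reversing the first descent and complementing the second gives a chain
$$U_0\subseteq\dots\subseteq U'\subseteq S\setminus U''\subseteq\dots\subseteq U_L .$$
Consecutive sets differ by a thin set, and $U_0$ and $S\setminus U_L$ are singletons. Each $U_\tau$, or its complement in $S$, is a part of some split.

For a site $x$, let $\tau(x)$ be the first index at which $U_\tau$ contains a block at $x$. Then $U_{\tau(x)}$ has fewer than $2m$ items at $x$. So $S\setminus U_\tau$ contains a block at $x$ for all $\tau\le\tau(x)$.

Order the sites by $\tau(x)$ and apply Lemma 6. Let $\tau$ be the largest value of $\tau(x)$ before the cut. Then $U_\tau$ contains a block at every site before the cut, and $S\setminus U_\tau$ contains one at every site after it. As $K$ is symmetric, this gives a split of Type II. $\square$

**Bounding the Load of a Gate** We need a discrete form of the signature argument in [10].

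**Lemma 8.** *Let $\Gamma$ be a fixed quadratic form on $\mathbb R^D$ with $r$ positive eigenvalues. If $X\subseteq[0,1]^D\cap\delta\mathbb Z^D$ and $\Gamma(s-s')\le12\delta$ for all $s,s'\in X$, then $|X|=O(\delta^{-D+r/2})$.*

*Proof.* Project $X$ orthogonally onto the span of the eigenvectors with nonpositive eigenvalues. Cover the projection by $O(\delta^{-(D-r)/2})$ cubes of side $\sqrt\delta$. If $s$ and $s'$ project into the same cube, the nonpositive part of $\Gamma(s-s')$ is at least $-O(\delta)$. The positive part is then $O(\delta)$, so $\|s-s'\|=O(\sqrt\delta)$. Each cube therefore accounts for $O(\delta^{-D/2})$ points of $X$. $\square$

Assign each critical set to the gate of one of its rich splits. Let $\mathcal F_g$ be the family assigned to gate $g$.

**Lemma 9.** *A uniformly random set of items lies in $\mathcal F_g$ with probability $\tilde O(\delta^{d+5/2})$.*

*Proof.* Assume that $\mathcal F_g$ is nonempty, and take $A^1,A^2,A^3$ from Lemma 5. The rich split of any one member supplies disjoint blocks $I_1,\dots,I_k$. In Type I we have $k=3$ and $I_j\subseteq A^j$. In Type II we have $k=14$, with seven blocks inside one $A^j$ and seven outside it.

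Condition on the choices for all items outside these blocks, and consider only the members of $\mathcal F_g$ that agree with these choices. It suffices to bound the conditional probability. Define
$$s_i=\delta\sum_{t\in S\cap I_i}(\alpha_t,\beta_t),\qquad Y_i=\delta\sum_{t\in S\cap I_i}y_t .$$
The pairs $(s_i,Y_i)$ are independent. By Lemma 3, each takes any given value with probability $\tilde O(\delta^{d+1})$. Summing over the $O(mM)$ values of $Y_i$ shows that $s_i$ takes any given value with probability $\tilde O(\delta^d)$. We regard $s_i$ as a point of $[0,1]^d\cap\delta\mathbb Z^d$, since its two coordinates coincide when $d=1$.

Write $\langle(\nu,\mu),(\nu',\mu')\rangle=\nu\mu'+\mu\nu'$. On $\mathbb R^d$ this form has one positive and $d-1$ negative eigenvalues. Let $K_{il}>0$ be the entry of $K$ for the sites of $I_i$ and $I_l$, which may coincide. By (3), there are functions $\varphi_i$ such that
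$$z(S)=\sum_i\big(Y_i+\varphi_i(s_i)\big)+\sum_{i<l}K_{il}\langle s_i,s_l\rangle . \tag{5}$$

Take two members $S,T$, and put $\Delta_i=s_i(S)-s_i(T)$. Let $J$ index the blocks inside $A^j$. Here $j$ is arbitrary in Type I and is the distinguished index in Type II. By Lemma 5, exchanging the choices of $S$ and $T$ on these blocks gives two acceptable sets $X,X'$. Since $S$ and $T$ are critical, (5) yields
$$\sum_{i\in J,\ l\notin J}K_{il}\langle\Delta_i,\Delta_l\rangle=z(S)+z(T)-z(X)-z(X')\le4\delta . \tag{6}$$
The backbone is fixed, so only finitely many quadratic forms arise below, and the constants in Lemma 8 are uniform.

*Type II.* The left side of (6) is a nondegenerate pairing of two spaces of dimension $7d$. As a quadratic form on $\mathbb R^{14d}$, it has $7d$ positive eigenvalues. By Lemma 8, the members have $O(\delta^{-14d+7d/2})$ distinct vectors $(s_1,\dots,s_{14})$. Each vector has probability $\tilde O(\delta^{14d})$. The total is $\tilde O(\delta^{7d/2})$, and $7d/2\ge d+5/2$.

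*Type I.* Summing (6) over $j=1,2,3$ gives
$$\Gamma(\Delta):=\sum_{i\ne l}K_{il}\langle\Delta_i,\Delta_l\rangle\le12\delta .$$
The $3\times3$ matrix with zero diagonal and off-diagonal entries $K_{il}$ has trace $0$ and determinant $2K_{12}K_{13}K_{23}>0$. So it has one positive and two negative eigenvalues. The form $\Gamma$ is its Kronecker product with $\langle\cdot,\cdot\rangle$, and therefore has $1+2(d-1)=2d-1$ positive eigenvalues. By Lemma 8, the members have $O(\delta^{-2d-1/2})$ distinct vectors $(s_1,s_2,s_3)$.

Suppose two members $S,T$ have the same vector. Replacing the choices of $S$ on $I_j$ by those of $T$ changes (5) by exactly $Y_j(T)-Y_j(S)$. The result is acceptable, so $Y_j(S)-Y_j(T)\le2\delta$. The same holds with $S$ and $T$ interchanged. Thus each vector $(s_1,s_2,s_3)$ occurs with only $O(1)$ triples $(Y_1,Y_2,Y_3)$. Each combination has probability $\tilde O(\delta^{3d+3})$, and the total is $\tilde O(\delta^{d+5/2})$. $\square$

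*Proof of Theorem 2.* By Lemma 7, the families $\mathcal F_g$ cover all critical sets. By (4) and Lemma 9, the number of addition gates is at least
$$\frac{\delta/(4n^2)}{\tilde O(\delta^{d+5/2})}\ \ge\ \frac{\epsilon^{-d-3/2}}{\log^{O(1)}(1/\epsilon)} .$$
The exponent is $7/2$ for $d=2$ and $5/2$ for $d=1$. $\square$

The hard networks are $\frac12$-separated, and any polynomial in their size is polylogarithmic in $1/\epsilon$. Theorems 1 and 2 therefore determine the exponent.

**Corollary 1.** *Fix $\gamma\in(0,1/2]$ and a bound, at least two, on the number of actions per edge. All $\gamma$-separated networks have $(\epsilon,Z)$-programs of size $\mathrm{poly}(n)\,\epsilon^{-t}$, for all $\epsilon$ and $Z$, if and only if $t\ge7/2$. For symmetric $\gamma$-separated networks the threshold is $5/2$.*

## 6 Conclusion

We have shown that no pure dynamic program lowers the exponent $6$ of RDP below $7/2$, and that $7/2$ is attained on separated networks with boundedly many actions per edge. Within that class, allowing different upstream and downstream passabilities raises the optimal exponent by exactly one.

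The results are asymptotic in $\epsilon$. The constants in the hard instances are large, and the polynomial in $n$ in our upper bound is larger than that of [1]. We have not determined the exponent for networks with nearly lossless edges, where it lies between $7/2$ and $4$. The lower bound also does not cover algorithms that branch on costs or subtract them, and the best exponent for such algorithms remains open.
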